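\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RA}{RA}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}\newcommand{\bPsi}{\mathbf{\Psi}}
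\newcommand{\bPhi}{\mathbf{\Phi}}\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{{\Large\textbf{On the clustering power of the standard nonnegative matrix factorization}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the standard nonnegative matrix factorization (NMF), with no orthogonality or sparsity constraint, reaches the information-theoretic clustering threshold in a planted model of sparse high-dimensional count data. Rare features force the coefficient matrix of every minimizer to be almost orthogonal, and its labels asymptotically maximize the discrete ratio association. For a large number $K$ of clusters, NMF recovers them once the signal-to-noise ratio exceeds $(4+o(1))\log K/K$. Below this value no method does, while the singular vectors used by spectral methods stay uncorrelated with the clusters until the ratio reaches $1$. For generic, perfectly separated clusters we also prove that every local minimizer is global, under a balance condition with a sharp constant.
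\end{abstract}

\section{Introduction}\label{introduction}
NMF replaces a feature-by-item data matrix $\bA\in\mathbb{R}_+^{M\times N}$ by a product
\begin{equation}
\bA\approx\bB\bC
\end{equation}
of a basis matrix $\bB\in\mathbb{R}_+^{M\times K}$ and a coefficient matrix $\bC\in\mathbb{R}_+^{K\times N}$ \cite{Lee}. To cluster the items, one scales the rows of $\bC$ to unit length and labels item $n$ by the position of a largest entry in column $n$. We call the result the \emph{NMF partition}.

This procedure works well in experiments. Xu et al.~\cite{Xu} found it more accurate than spectral methods on text corpora, and Kim and Park~\cite{Kim} found it more reliable than the $K$-means algorithm. If the constraint $\bC\bC^T=\bI$ is added, the link to clustering is understood \cite{Ding,Pompili}. The standard NMF has no such constraint.

Mirzal and Furukawa~\cite{Mirzal} asked why it clusters nonetheless, and why it can beat the other methods. They argued that its minimizers are approximately orthogonal and solve a relaxed ratio association problem. This cannot hold for all data, as an example in section~\ref{orth} shows. To our knowledge, no theorem has shown that the standard NMF finds clusters which the spectral methods miss.

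We identify a property of the data that makes the claim true for $\bC$, namely the presence of rare features, and we determine its statistical consequences. Theorem~\ref{thm:orth} is a deterministic orthogonality bound. In a planted model of sparse counts with $M\ge N^{2+\zeta}$ features and signal-to-noise ratio $\theta^2$, we then prove the following.
\begin{itemize}
\item The NMF partition asymptotically solves the \emph{discrete} ratio association problem (theorem~\ref{thm:ra}).
\item It recovers the clusters if $\theta^2\ge(4+\epsilon)\log K/K$, up to a fraction of errors that vanishes as $K$ grows (theorem~\ref{thm:rec}).
\item No method does so if $\theta^2\le(4-\epsilon)\log K/K$ (theorem~\ref{thm:lower}).
\item Every singular vector is asymptotically uncorrelated with the clusters if $\theta\le1-\epsilon$ (theorem~\ref{thm:spec}).
\end{itemize}
Since $\theta^2$ is proportional to $M$, the singular vectors need at least about $K/(4\log K)$ times as many features as NMF. These results concern global minimizers and make no claim about running time. Our last result concerns local minimizers, which are the weak point of $K$-means: on generic, balanced, perfectly separated data, the standard NMF has no spurious ones, for any $K$ (theorem~\ref{thm:local}).

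\section{Clustering power of NMF}\label{main}
The standard NMF is the problem
\begin{equation}\label{eq:nmf}
\min_{\bB\ge\mathbf{0},\,\bC\ge\mathbf{0}}J(\bB,\bC)=\tfrac12\|\bA-\bB\bC\|_F^2 ,
\end{equation}
with $2\le K\le\min(M,N)$. We write $\bb_k$ for the columns of $\bB$, $\bc_k^T$ for the rows of $\bC$, and $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $\bA$. The norm $\|\cdot\|$ is Euclidean or spectral, $\by_-=\max(-\by,\mathbf{0})$, and $\one_S$ is the indicator vector of a set $S$. A partition $\cS=(S_1,\ldots,S_K)$ of the items has nonempty parts, and $\bP_{\cS}$ is the orthogonal projector onto the vectors that are constant on each part.

\subsection{Orthogonality without constraints}\label{orth}
Some hypothesis on $\bA$ is necessary. Let $\bv_1,\ldots,\bv_K$ be leading right singular vectors, and let $t>0$ be the smallest entry of $\bv_1$. Suppose that every row of $\bA$ is within angle $\arctan(t/(K-1))$ of $\bv_1$. This holds for every matrix close enough to the all-ones matrix. Take $\bc_k=\bv_1+t\bs_k\ge\mathbf{0}$, where the unit vectors $\bs_k$ form a centered regular simplex in the span of $\bv_2,\ldots,\bv_K$. The simplex has inradius $1/(K-1)$, so the rows of the truncated singular value decomposition are nonnegative combinations of the $\bc_k$. Here NMF reproduces the spectral approximation, and a global minimizer has almost parallel rows.

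In this example $\bA\by$ is nonnegative for many vectors $\by$ of mixed sign. We measure the opposite behavior by
\begin{equation}
\omega(t)=\max\{\|\by_-\|:\ \|\by\|=1,\ \|(\bA\by)_-\|\le t\}.
\end{equation}
For instance, $\omega(t)\le t/\sqrt\tau$ if each item has squared norm at least $\tau$ on features that occur in no other item.

\begin{theorem}\label{thm:orth}
Let $\bB,\bC\ge\mathbf{0}$, and suppose that
\[
\Delta=\|\bA-\bB\bC\|_F^2-\sum_{k>K}\sigma_k^2<\sigma_K^2 .
\]
Then $\bC$ has rank $K$, and once its rows have unit length,
\begin{equation}\label{eq:mu}
\mu=\max_{k\ne l}\bc_k^T\bc_l\le 2K\,\omega(\sqrt\Delta).
\end{equation}
If $K^2\mu<1$, the parts $S_k$ of the NMF partition are nonempty, and $\|\bC-\bH\|_F^2\le K^2\mu$ for some $\bH\ge\mathbf{0}$ with $\bH\bH^T=\bI$ whose $k$-th row is supported on $S_k$.
\end{theorem}
\begin{IEEEproof}
Let $\bP$ project onto the row space of $\bC$. Then
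\begin{equation}\label{eq:split}
\|\bA-\bB\bC\|_F^2=\|\bA-\bA\bP\|_F^2+\|\bA\bP-\bB\bC\|_F^2 .
\end{equation}
By the Eckart--Young theorem, $\bC$ has rank $K$ and $\|\bA\bP-\bB\bC\|_F^2\le\Delta$.

Put $\bGa=\bC\bC^T$, and let $\by_k$ be the columns of $\bC^T\bGa^{-1}$. They satisfy $\bC\by_k=\be_k$ and $\by_k^T\by_l=(\bGa^{-1})_{kl}$. Since
\[
\bA\by_k=\bb_k+(\bA\bP-\bB\bC)\by_k
\]
and $\bb_k\ge\mathbf{0}$, we have $\|(\bA\by_k)_-\|\le\sqrt\Delta\|\by_k\|$. Hence $\|(\by_k)_-\|\le\omega\|\by_k\|$, where $\omega=\omega(\sqrt\Delta)$. With $r=\max_k\|\by_k\|$, this gives $\by_k^T\by_l\ge-2\omega r^2$. The diagonal of $\bGa\bGa^{-1}=\bI$ now yields
\[
\|\by_k\|^2=1-\sum_{l\ne k}\Gamma_{kl}\,\by_k^T\by_l\le1+2K\omega\mu r^2 ,
\]
so $1-r^{-2}\le2K\omega\mu$. For a pair $k,l$ attaining $\mu$,
\[
1=\by_k^T(\bc_k-\mu\bc_l)\le r\sqrt{1-\mu^2}.
\]
Thus $\mu^2\le1-r^{-2}\le2K\omega\mu$, which proves eq.~\ref{eq:mu}.

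Let $\bc_k'$ be the restriction of $\bc_k$ to $S_k$. For $n\in S_l$ we have $C_{kn}^2\le C_{kn}C_{ln}$, and therefore
\[
\sum_k\|\bc_k-\bc_k'\|^2\le\sum_{k<l}\Gamma_{kl}\le K^2\mu/2 .
\]
If $K^2\mu<1$, each $\bc_k'$ is nonzero. The rows $\bh_k=\bc_k'/\|\bc_k'\|$ satisfy $\|\bh_k-\bc_k\|^2=2-2\|\bc_k'\|\le2\|\bc_k-\bc_k'\|^2$.
\end{IEEEproof}

\subsection{Data with rare features}\label{model}
The hidden partition $\cV=(V_1,\ldots,V_K)$ is uniformly random among those with parts of size $N/K$. Feature $f$ has a prescribed number $\ell_f$ of occurrences and a uniformly random topic $t_f\in\{1,\ldots,K\}$. For its $i$-th occurrence we draw a uniformly random item $n^0_{fi}$. With probability $\lambda$ we replace it by a uniformly random item of $V_{t_f}$, and we call the outcome $n_{fi}$. All these choices are independent.

The matrix $\hA$ counts the occurrences of each feature in each item. The data matrix $\bA$ is $\hA$ with its columns scaled to unit length, as is usual for documents. Set
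\begin{equation}
d=\frac1N\sum_f\ell_f(\ell_f-1),\qquad\theta=\lambda^2\sqrt d .
\end{equation}
Fix $\zeta>0$ and an integer $L\ge2$. In sections~\ref{model} to~\ref{spectral} we let $N\to\infty$ and assume that:
\begin{enumerate}
\item $M\ge N^{2+\zeta}$;
\item at least a fixed positive fraction of the features are \emph{rare}, meaning that $2\le\ell_f\le L$;
\item $K$, $\theta$ and $\max_f\ell_f$ are at most $N^{o(1)}$.
\end{enumerate}
It follows that $\Omega(M/N)\le d\le N^{o(1)}M/N$, and that $\lambda\le N^{-1/4}$ for large $N$. By conditioning on the row sums, the model covers the block model with independent Poisson entries, constant expected row sums and polynomial $M$.

A quantity is \emph{moderate} if its size is at most $N^{o(1)}$. It is \emph{negligible}, written $\negl$, if its size is at most $N^{-c}$ for some $c=c(L,\zeta)>0$. Such bounds are uniform over the sets and partitions involved. The phrase ``with high probability'' (w.h.p.) means with probability tending to one. We use Bernstein's inequality \cite{BLM}: a sum of independent centered terms, bounded by $b$ and with total variance $v$, exceeds $\sqrt{2vt}+bt$ with probability at most $e^{-t}$.

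The co-occurrence graph of the items and its ratio association are
\begin{align}
\bG&=\sum_f\sum_{i\ne j}\be_{n_{fi}}\be_{n_{fj}}^T,\\
\RA(\cS)&=\sum_k\frac{\one_{S_k}^T\bG\one_{S_k}}{|S_k|}=\tr(\bP_{\cS}\bG).
\end{align}
Off the diagonal, $\bG$ equals $\hA^T\hA$. Define $\bG_0$ in the same way from the $n^0_{fi}$, and put
\begin{gather*}
\bu=\one/\sqrt N,\quad\bQ=\bI-\bu\bu^T,\quad\bPi=\bP_{\cV}-\bu\bu^T,\\
\bZ=\bQ\bG_0\bQ/\sqrt d,\qquad\bW=\theta\bPi+\bZ .
\end{gather*}
The noise $\bZ$ is independent of $\cV$. If $\bPsi$ is symmetric and $\bPsi\bu=\mathbf{0}$, the entries $\Psi(n^0_{fi},n^0_{fj})$ have mean zero and are uncorrelated for different unordered pairs of occurrences. Hence
\begin{equation}\label{eq:var}
\Ex\tr(\bPsi\bZ)=0,\qquad\Var\tr(\bPsi\bZ)=2\|\bPsi\|_F^2/N .
\end{equation}
In particular, $\Ex\|\bZ\|_F^2\le2N$ and $\Ex\|\bPi\bZ\bPi\|_F^2\le2K^2/N$. So $\|\bPi\bZ\bPi\|$ is negligible w.h.p.

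\begin{lemma}\label{lem:gram}
The following statements hold w.h.p.
\begin{enumerate}
\item[(a)] Every unit vector $\bx$ with at most $m$ nonzero entries has
\[
|\bx^T\bW\bx|\le N^{o(1)}\big(\sqrt{m/N}+N^{-\zeta/2}\big).
\]
In particular, $\|\bW\|$ is moderate.
\item[(b)]$\RA(\cS)=d+\sqrt d\,(\tr(\bP_{\cS}\bW)+\negl)$ for all $\cS$.
\item[(c)] There are $\alpha=1-o(1)$ and $0<\beta\le N^{o(1)}/\sqrt d$ with
\begin{equation}\label{eq:gram}
\bA^T\bA=\alpha\bI+\beta\big(\sqrt d\,\bw\bw^T+\bW+\bE\big),
\end{equation}
where $\|\bE\|$ and $\sqrt N\|\bw-\bu\|$ are negligible.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Condition on $\cV$. Given the topic $t$, an occurrence has law $(\one+\lambda(K\one_{V_t}-\one))/N$. Averaging over $t$ gives $\Ex\bG=d(\bu\bu^T+\lambda^2\bPi)$. Write
\begin{equation}\label{eq:G}
\bG/\sqrt d=\sqrt d\,\bu\bu^T+\theta\bPi+\bZ_0+\bF ,
\end{equation}
where $\sqrt d\,\bZ_0$ and $\sqrt d\,\bF$ are the centered versions of $\bG_0$ and $\bG-\bG_0$.

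For nonempty sets $S,T$, the number $\sqrt d\,\one_S^T\bZ_0\one_T$ is a sum of independent centered terms, one for each feature. The terms are moderate, and their total variance is at most $N^{o(1)}d|S||T|/N$. Apply Bernstein's inequality with $t=5m\log N$, where $m=\max(|S|,|T|)$. There are at most $N^{2m}$ pairs for each $m$, so w.h.p.\ all pairs satisfy
\begin{equation}\label{eq:cut}
\frac{|\one_S^T\bZ_0\one_T|}{\sqrt{|S||T|}}\le N^{o(1)}\Big(\sqrt{m/N}+\sqrt{N/d}\Big).
\end{equation}
A pair of occurrences contributes to $\bG-\bG_0$ only if one of them was replaced. So the variance bound for $\bF$ gains a factor $O(\lambda K^2)$, and the analogue of eq.~\ref{eq:cut} for $\bF$ is negligible.

A nonnegative vector with sorted entries $x_1\ge x_2\ge\cdots$ is a combination of normalized indicators of subsets of its support, with total weight
\[
\sum_jx_j\big(\sqrt j-\sqrt{j-1}\big)\le\|\bx\|\sqrt{1+\log N}.
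\]
Apply this to the positive and negative parts of a unit vector. It shows that $\|\bF\|$ is negligible and that $\bZ_0$ satisfies the bound in (a).

Let $\bg=\bZ_0\bu$, which has moderate norm. Since $\bu^T\bG_0\bu=d$, we have $\bu^T\bg=0$ and
\begin{equation}\label{eq:Z0}
\bZ_0=\bZ+\bu\bg^T+\bg\bu^T .
\end{equation}
Now (a) follows from $|\bu^T\bx|\le\sqrt{m/N}$ and $\bx^T\bPi\bx\le Km/N$. Part (b) follows from eq.~\ref{eq:G}, eq.~\ref{eq:Z0} and $\bP_{\cS}\bu=\bu$.

For (c), the squared norm $s_n$ of column $n$ of $\hA$ is $G_{nn}$ plus the number of occurrences in item $n$. By eq.~\ref{eq:G} and eq.~\ref{eq:cut},
\[
G_{nn}=\kappa+\sqrt d\,\negl,\qquad\kappa=d(1+\lambda^2(K-1))/N .
\]
Put $s=\kappa+\sum_f\ell_f/N$, so that $s/d$ and $d/s$ are moderate. By Bernstein's inequality, w.h.p.\ $|s_n-s|\le N^{o(1)}\sqrt d$ for all $n$. Thus $\bD=\diag(\sqrt{s/s_n})$ satisfies $\|\bD-\bI\|\le N^{o(1)}/\sqrt d$. We have $\bA=\hA\bD/\sqrt s$ and
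\[
\bA^T\bA=\bI+\bD(\bG-\diag\bG)\bD/s .
\]
The matrix $\bD(\diag\bG)\bD-\kappa\bI$ has norm $\sqrt d\,\negl$. Substituting eq.~\ref{eq:G} and eq.~\ref{eq:Z0} gives eq.~\ref{eq:gram} with $\alpha=1-\kappa/s$, $\beta=\sqrt d/s$ and $\bw=\bD\bu+\bg/\sqrt d$.
\end{IEEEproof}

The next lemma shows that the rare features supply the hypothesis needed by theorem~\ref{thm:orth}.

\begin{lemma}\label{lem:sign}
W.h.p., $\omega(N^{-1/4})$ is negligible.
\end{lemma}
\begin{IEEEproof}
Define $p$ by $p^{L-1}=N^{-\min(\zeta/2,1/4)}$. For an item $n$ and a set $S$ of $\lceil pN\rceil$ items, count the rare features whose first occurrence is $n$ and whose other occurrences lie in $S$. The expected count is $\Omega(p^{L-1}M/N)=\Omega(N^{1+\zeta/2})$. There are at most $N2^N$ pairs $(n,S)$, so by Bernstein's inequality, w.h.p.\ every count is at least half of its mean.

Let $\|\by\|=1$ and $\bz=\bD\by$, so that $\bA\by=\hA\bz/\sqrt s$. Let $S$ index the $\lceil pN\rceil$ smallest entries of $\bz$, and put $q=\max(0,\max_{n\in S}z_n)$. If $q>0$, at least $N/2$ entries of $\bz$ are at least $q$. Hence $q\le2/\sqrt N$.

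A feature counted for $(n,S)$ has $(\hA\bz)_f\le z_n+Lq$, and different items $n$ use different features. Therefore
\[
\|(\bA\by)_-\|^2\ge N^{-1/4-o(1)}\|(\bz+Lq\one)_-\|^2 .
\]
If $q>0$, all negative entries of $\bz$ lie in $S$. So in either case
\begin{align*}
\|\by_-\|\le2\|\bz_-\|&\le2\|(\bz+Lq\one)_-\|+2Lq\sqrt{|S|}\\
&\le N^{1/8+o(1)}\|(\bA\by)_-\|+O(\sqrt p),
\end{align*}
which is negligible when $\|(\bA\by)_-\|\le N^{-1/4}$.
\end{IEEEproof}

\subsection{Equivalence to ratio association}\label{ratio}
By lemma~\ref{lem:gram}(b), the natural scale for differences of ratio association is $\sqrt d$. NMF finds the maximum with an error far below this scale, whether or not the data contain clusters.

\begin{theorem}\label{thm:ra}
There is $c=c(L,\zeta)>0$ such that the following holds w.h.p. For every global minimizer of eq.~\ref{eq:nmf}, the normalized rows of $\bC$ satisfy $\bc_k^T\bc_l\le N^{-c}$ for $k\ne l$, and the NMF partition $\cS$ satisfies
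\[
\RA(\cS)\ge\max_{\cT}\RA(\cT)-N^{-c}\sqrt d .
\]
\end{theorem}
\begin{IEEEproof}
By eq.~\ref{eq:gram}, every orthogonal projector $\bP$ of rank $K$ has
\begin{equation}\label{eq:value}
\|\bA\bP\|_F^2=\alpha K+\beta\big(\sqrt d\|\bP\bw\|^2+\tr(\bP\bW)+\negl\big).
\end{equation}
The entries of $\bw$ are $(1+\negl)/\sqrt N$, so they are positive. Given a partition $\cT$, let $\bH_{\cT}$ have as its rows the normalized restrictions of $\bw$ to the parts. The projector $\bH_{\cT}^T\bH_{\cT}$ fixes $\bw$ and differs negligibly from $\bP_{\cT}$. The pair $(\bA\bH_{\cT}^T,\bH_{\cT})$ is feasible in eq.~\ref{eq:nmf}.

Compare this pair with the truncated singular value decomposition by means of eq.~\ref{eq:value}. It follows that a global minimizer has $\Delta\le\beta N^{o(1)}\le N^{-1/2}$. Also $\sigma_K^2\ge1-o(1)$ by eq.~\ref{eq:gram}. By theorem~\ref{thm:orth} and lemma~\ref{lem:sign}, both $\mu$ and $\|\bC-\bH\|_F$ are negligible. So the projector $\bP$ onto the row space of $\bC$ differs negligibly from $\bH^T\bH$.

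Optimality and eq.~\ref{eq:split} give $\|\bA\bP\|_F\ge\|\bA\bH_{\cT}^T\|_F$, that is,
\begin{equation}\label{eq:compare}
\tr(\bP\bW)-\sqrt d\|\bw-\bP\bw\|^2\ge\tr(\bP_{\cT}\bW)-\negl .
\end{equation}
The traces are moderate, so $\|\bw-\bP\bw\|$ is negligible. Thus $\|\bu-\bH^T\bH\bu\|\le\delta$ for some $\delta=N^{-c'}$.

Let $\bx_k=\one_{S_k}/\sqrt{|S_k|}$. Restricting the last inequality to $S_k$ shows that the sine of the angle between the nonnegative vectors $\bh_k$ and $\bx_k$ is at most $\delta\sqrt{N/|S_k|}$. If $|S_k|\ge\delta N$, then $\|\bh_k-\bx_k\|\le\sqrt{2\delta}$. Otherwise both $\bh_k^T\bW\bh_k$ and $\bx_k^T\bW\bx_k$ are negligible by lemma~\ref{lem:gram}(a). In either case these two numbers differ negligibly. Summing over $k$ and using eq.~\ref{eq:compare}, we obtain
\begin{equation}\label{eq:opt}
\tr(\bP_{\cS}\bW)\ge\tr(\bP_{\cT}\bW)-\negl\quad\text{for all }\cT .
\end{equation}
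Lemma~\ref{lem:gram}(b) completes the proof.
\end{IEEEproof}

\subsection{The recovery threshold}\label{threshold}
The \emph{error} of a labeling is the fraction of items on which it disagrees with $\cV$, minimized over permutations of the labels. Put
\[
\eta_K=\sqrt{\log(e\log K)/\log K},
\]
which tends to zero as $K\to\infty$.

\begin{theorem}\label{thm:rec}
For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $K\ge3$ and $\theta^2\ge(4+\epsilon)\log K/K$, then w.h.p.\ the NMF partition of every global minimizer has error at most $C_\epsilon\eta_K$.
\end{theorem}
\begin{IEEEproof}
NMF does not prescribe the sizes of the parts, so we bound the contribution of an arbitrary nonempty set $S$. Put $\bx=\one_S/\sqrt{|S|}$ and
\[
t_j=\frac{K|S\cap V_j|}{N},\quad a=\sum_jt_j,\quad
\rho=\|\bP_{\cV}\bx\|^2=\sum_j\frac{t_j^2}a .
\]
Let $\bz=\bQ\bx$, $\by=\bPi\bx$ and $\bPsi=\bz\bz^T-\by\by^T$. Since $\|\bPi\bZ\bPi\|$ is negligible,
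\[
\bx^T\bW\bx\le\theta\rho+\tr(\bPsi\bZ)+\negl .
\]
We have $\|\bz\|^2-\|\by\|^2=1-\rho$ and $\|\bz\|^2+\|\by\|^2\le1+\rho$. Hence $\|\bPsi\|_F^2=\|\bz\|^4-\|\by\|^4\le1-\rho^2$. The entries of $\bPsi$ are at most $2/|S|$ in absolute value, so each feature contributes at most $N^{o(1)}/(|S|\sqrt d)$ to $\tr(\bPsi\bZ)$.

There are at most $(N+1)^K$ profiles $(t_j)$. Each belongs to at most $e^\Lambda$ sets, where
\[
\Lambda=\frac NK\sum_jt_j\log\frac e{t_j}\le|S|\log(eN).
\]
Use eq.~\ref{eq:var} and Bernstein's inequality with $t=\Lambda+2K\log(N+1)$. W.h.p., all sets $S$ satisfy
\begin{equation}\label{eq:set}
\bx^T\bW\bx\le\theta\rho+\nu\sqrt{(1-\rho^2)h}+\negl ,
\end{equation}
where
\[
\nu=2\sqrt{\frac{\log K}K},\qquad h=\frac1{\log K}\sum_jt_j\log\frac e{t_j}.
\]

Call $j$ heavy if $t_j\ge1/\log K$, and let $a_0$ and $\rho_0$ be the contributions of the heavy indices to $a$ and $\rho$. Then $\rho_0\le\rho\le\rho_0+1/\log K$. The heavy indices contribute at most $a\log(e\log K)$ to $h\log K$. By concavity, the others contribute at most
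\[
(a-a_0)\log\frac{eK}{a-a_0}\le(a-a_0)\log K+1 .
\]
Thus $h\le a-a_0+(1+a)\eta_K^2$.

Since $t_j\le\min(1,a_0)$ for heavy $j$, we have $\rho_0\le a_0\min(1,a_0)/a$. Also $\min(1,a_0)(1+a-a_0)\le a$, as is seen by treating $a_0\ge1$ and $a_0<1$ separately. Together these give $\rho_0(1+a-a_0)\le a_0$. By the arithmetic--geometric mean inequality,
\begin{align*}
&\rho_0+\sqrt{(1-\rho_0^2)(a-a_0)}\\
&\quad\le\rho_0+\frac{(1-\rho_0)+(1+\rho_0)(a-a_0)}2\le\frac{1+a}2 .
\end{align*}
So eq.~\ref{eq:set} implies
\begin{align*}
\bx^T\bW\bx\le\;&(\theta-\nu)\rho+\negl\\
&+\nu\Big(\frac{1+a}2+\frac1{\log K}+\eta_K\sqrt{1+a}\Big).
\end{align*}

Sum this over the parts of the NMF partition, and let $\rho^{(k)}$ be the value of $\rho$ for $S_k$. The values of $a$ add up to $K$, so
\[
\tr(\bP_{\cS}\bW)\le(\theta-\nu)\sum_k\rho^{(k)}+\nu K\big(1+O(\eta_K)\big).
\]
On the other hand, eq.~\ref{eq:opt} with $\cT=\cV$ gives $\tr(\bP_{\cS}\bW)\ge\theta(K-1)-\negl$. Since $\theta\ge\nu\sqrt{1+\epsilon/4}$, we conclude that
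\[
K-\sum_k\rho^{(k)}=O_\epsilon(\eta_KK).
\]

Finally, let $m_k=\max_jK|S_k\cap V_j|/N$, so that $\rho^{(k)}\le m_k\le1$. Parts with $m_k>1/2$ attain this maximum at distinct clusters. Matching them to these clusters labels correctly a fraction at least
\[
\frac1K\sum_k(2m_k-1)\ge1-O_\epsilon(\eta_K)
\]
of the items.
\end{IEEEproof}

The constant $4$ cannot be improved by any method.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon<4$ and $K\ge3^{20/\epsilon}$. If $\theta^2\le(4-\epsilon)\log K/K$, then every estimator has error greater than $\epsilon/5$ w.h.p., even if it knows $\lambda$ and all the $n_{fi}$.
\end{theorem}
\begin{IEEEproof}
Let $\mathbb{P}_0$ be the law with $\lambda=0$, and put $\xi_t=K\one_{V_t}-\one$. Given $\cV$, the occurrences of feature $f$ have likelihood ratio
\[
1+\phi_f=\frac1K\sum_t\prod_i\big(1+\lambda\xi_t(n_{fi})\big)
\]
with respect to $\mathbb{P}_0$, and $\phi_f=o(1)$ uniformly. The average of $\xi_t\xi_{t'}$ over the items is $K-1$ if $t=t'$ and $-1$ otherwise. Hence
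\begin{align*}
\Ex_0\phi_f^2&=\frac{(1+\lambda^2(K-1))^{\ell_f}+(K-1)(1-\lambda^2)^{\ell_f}}K-1\\
&=(1+o(1))\binom{\ell_f}2\lambda^4(K-1).
\end{align*}
Under the planted law, the log-likelihood ratio therefore has mean
\[
\big(\tfrac12+o(1)\big)\sum_f\Ex_0\phi_f^2\le(1+o(1))N\theta^2K/4
\]
and variance $O(N\log K)$. By Chebyshev's inequality, the likelihood ratio is at most $K^{(1-\epsilon/4+o(1))N}$ w.h.p.

Under $\mathbb{P}_0$ the data are independent of $\cV$. There are at least $K^N/(N+1)^K$ balanced partitions, and a given output has error at most $\epsilon/5$ for no more than $K!\,2^NK^{\epsilon N/5}$ of them. Changing the measure, the planted probability of success is at most
\[
o(1)+2^NK^{(-\epsilon/20+o(1))N},
\]
which tends to zero.
\end{IEEEproof}

\subsection{Comparison with the spectral methods}\label{spectral}
Spectral methods embed the items by right singular vectors of $\bA$. The correlation of a unit vector $\bv$ with the centered cluster indicators is $\|\bPi\bv\|$.

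\begin{theorem}\label{thm:spec}
If $\theta\le1-\epsilon$ for a fixed $\epsilon>0$, then $\max_{\bv}\|\bPi\bv\|\to0$ in probability, where the maximum is over all unit right singular vectors of $\bA$.
\end{theorem}
\begin{IEEEproof}
Fix $z\in\mathbb{C}$ with $\operatorname{Im}z>0$, and put $\bR=(\bZ-z\bI)^{-1}$ and $m_N=\tr\bR/N$. We first show that $m_N$ converges in probability to the root $m$ of $1+zm+m^2=0$ in the upper half-plane. This root is the Stieltjes transform of the semicircle law and satisfies $|m|\le1$.

Write $\bZ=d^{-1/2}\sum_f\bY_f$, with one term for each feature. The $\bY_f$ are independent and centered, and their trace norms are moderate. Changing one of them changes $m_N$ by at most $N^{o(1)}/(N\sqrt d)$. So $\Var m_N\to0$ by the Efron--Stein inequality \cite{BLM}. Let $\bR_f$ be the resolvent with feature $f$ left out. Expanding $\bR$ around $\bR_f$ in the identity $1+zm_N=\tr(\bZ\bR)/N$ gives
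\[
1+z\Ex m_N=-\frac1{Nd}\sum_f\Ex\tr(\bY_f\bR_f\bY_f\bR_f)+o(1),
\]
since the remainder is at most $N^{o(1)}M/(Nd^{3/2})$. With $\bR'=\bQ\bR_f\bQ$, the trace equals
\[
\sum_{i\ne j}\sum_{k\ne l}R'(n^0_{fj},n^0_{fk})\,R'(n^0_{fl},n^0_{fi}).
\]
Given $\bR_f$, each term with $(k,l)=(j,i)$ has mean $(\tr\bR'/N)^2$. Every other term contains an entry with two independent indices, whose expected modulus is at most $\|\bR'\|/\sqrt N$. Thus $1+z\Ex m_N=-(\Ex m_N)^2+o(1)$. As $\operatorname{Im}\Ex m_N>0$, we get $m_N\to m$.

Next let $\bs_1,\ldots,\bs_K\in\mathbb{R}^{K-1}$ form a regular simplex with mean $\mathbf{0}$ and covariance $\bI$. Let $\bU$ have row $\bs_j^T/\sqrt N$ at each item of $V_j$. Then $\bU^T\bU=\bI$ and $\bU\bU^T=\bPi$. If $\bX$ is independent of $\cV$ and has moderate norm w.h.p., then
\begin{equation}\label{eq:iso}
\|\bU^T\bX\bU-(\tr\bX/N)\bI\|\to0\quad\text{in probability.}
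\end{equation}
Indeed, for independent uniform labels, each entry of this matrix has conditional mean zero and variance $O(K^2\|\bX\|^2/N)$. A uniform balanced partition is obtained by relabeling randomly chosen surplus items. On average there are at most $\sqrt{NK}$ of them, so w.h.p.\ this changes $\bU$ negligibly.

Put $\bPhi=\bU^T\bR\bU$. By eq.~\ref{eq:iso}, $\|\bPhi-m\bI\|\to0$. The resolvent identity gives $\bU^T(\bW-z\bI)^{-1}\bU=(\bI+\theta\bPhi)^{-1}\bPhi$, which has norm at most $2/\epsilon$ w.h.p. Taking imaginary parts,
\begin{equation}\label{eq:res}
\|\bU^T(\bW-z\bI)^{-1}\|^2\le2/(\epsilon\operatorname{Im}z).
\end{equation}

By eq.~\ref{eq:gram}, a right singular vector $\bv$ is an eigenvector of $\sqrt d\,\bw\bw^T+\bW+\bE$, say with eigenvalue $\tau$. Let $\bv'$ be its projection onto $\bw^\perp$. Recall that $\bW\bu=\bPi\bu=\mathbf{0}$. Projecting the eigenvalue equation onto $\bw^\perp$ shows that $\|(\bW-\tau\bI)\bv'\|$ is negligible, and $\|\bPi(\bv-\bv')\|$ is negligible as well.

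Fix $h>0$. Choose finitely many points $z$ with $\operatorname{Im}z=h$ such that each $\tau\in[-1/h,1/h]$ is within $2h$ of one of them. For such $\tau$, eq.~\ref{eq:res} gives
\[
\|\bU^T\bv'\|^2\le\frac2{\epsilon h}\|(\bW-z\bI)\bv'\|^2\le\frac{8h}\epsilon+o(1).
\]
If $|\tau|>1/h$, then $\|\bU^T\bv'\|\le h\|\bW\bU\|+o(1)$. Here $\|\bW\bU\|$ is bounded in probability, by eq.~\ref{eq:iso} with $\bX=\bZ^2$ and by $\Ex\|\bZ\|_F^2\le2N$. Letting $h\to0$ finishes the proof.
\end{IEEEproof}

In particular, let $K\to\infty$ with $(4+\epsilon)\log K/K\le\theta^2\le1-\epsilon$. Then NMF labels almost every item correctly, while each coordinate of the spectral embedding has vanishing correlation with the clusters.

\subsection{Local minimizers on separated data}\label{local}
We now leave the random model. Perfectly separated data form a block diagonal matrix $\bA=\diag(\bA_1,\ldots,\bA_K)$ with nonzero nonnegative blocks. Let $p_i\ge q_i$ be the two largest singular values of $\bA_i$, with $q_i=0$ for a block of rank one. Call $\bA$ \emph{generic} if nonzero submatrices of different blocks never have the same spectral norm. Almost every rescaling of the blocks is generic.

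\begin{theorem}\label{thm:local}
Let $\bA$ be generic, and suppose that
\begin{equation}\label{eq:balance}
p_i^2+q_i^2<2p_j^2\quad\text{for all }i\ne j .
\end{equation}
Then every local minimizer of eq.~\ref{eq:nmf} is global. After reordering, $\bb_k\bc_k^T$ is supported on block $k$ and is a best rank-one approximation of it. The constant $2$ in eq.~\ref{eq:balance} cannot be increased.
\end{theorem}
\begin{IEEEproof}
Take a local minimizer, and rescale each nonzero factor $\bb_k\bc_k^T$ so that $\|\bb_k\|^2=\|\bc_k\|^2=g_k$.

We use one computation several times. Suppose that $\bX\bc=g\bb$, $\bX^T\bb=g\bc$ and $\|\bb\|^2=\|\bc\|^2=g$. A unit singular pair $(\bx,\by)$ of $\bX$ with value $\sigma>g$ is orthogonal to $(\bb,\bc)$. Adding $(t\bx,t\by)$ to $(\bb,\bc)$ then changes $\|\bX-\bb\bc^T\|_F^2$ by
\begin{equation}\label{eq:move}
2t^2(g-\sigma)+t^4 ,
\end{equation}
which is negative for small $t$.

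\emph{Each nonzero factor lies in one block.} Fix one and drop the index $k$. Let $\bX$ be the restriction of $\bA-\sum_{l\ne k}\bb_l\bc_l^T$ to the support of $\bb\bc^T$. On this support the constraints are inactive, so $\bX\bc=g\bb$ and $\bX^T\bb=g\bc$. By eq.~\ref{eq:move}, $\|\bX\|=g$.

Write $\bX=\bX_{\rm in}-\bX_{\rm out}$, where $\bX_{\rm in}$ consists of the diagonal blocks $\bX_i$. Then $\|\bX_{\rm in}\|\le g$ and $\bX_{\rm out}\ge\mathbf{0}$, so
\[
g^2=\bb^T\bX\bc\le g^2-\bb^T\bX_{\rm out}\bc .
\]
This forces $\bX_{\rm out}=\mathbf{0}$. The pieces of $\bb$ and $\bc$ in block $i$ thus satisfy $\bX_i\bc^{(i)}=g\bb^{(i)}$ and $\bX_i^T\bb^{(i)}=g\bc^{(i)}$. They have equal norms, and $\|\bX_i\|=g$ whenever they are nonzero.

Suppose that this happens in at least two blocks. Multiply $\bb^{(i)}$ and $\bc^{(i)}$ by numbers $t_i$ close to $1$ with $\sum_it_i^2\|\bb^{(i)}\|^2=g$. This leaves $J$ unchanged, so the new points are local minimizers too. At each of them, stationarity under scaling of $\bb_l^{(i)}$, for $l\ne k$, gives
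\[
\bb_l^{(i)T}(\bA-\bB\bC)\bc_l=0 .
\]
Since $\bX_{\rm out}=\mathbf{0}$, the only term that depends on the $t$'s is
\[
t_i^2\,(\bb_l^{(i)T}\bb^{(i)})(\bc_l^{(i)T}\bc^{(i)}).
\]
As $t_i$ can vary, this term is zero. So no other factor meets the support of $\bb\bc^T$, and each $\bX_i$ is a submatrix of $\bA_i$. Two of them have norm $g$, which contradicts genericity.

\emph{Each block contains a factor.} Suppose that block $j$ contains none. Let $(\bx,\by)$ be a leading singular pair of $\bA_j$, chosen nonnegative by the Perron--Frobenius theorem. If some $\bb_k$ is zero, adding $t\by$ to $\bc_k$ and $t'\bx$ to $\bb_k$ with $0<t'\ll t$ lowers $J$. The case $\bc_k=\mathbf{0}$ is symmetric. So all $K$ factors are nonzero. Adding $(t\bx,t\by)$ to factor $k$ changes $2J$ by $2t^2(g_k-p_j)+t^4$, and hence $g_k\ge p_j$ for all $k$.

Some block $i$ contains $m\ge2$ factors. Let $\bY$ be their sum. Stationarity under scaling gives $\|\bY\|_F^2=\tr(\bA_i^T\bY)$. As $\bY$ has rank at most $m$, von Neumann's trace inequality yields
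\[
\|\bY\|_F^2\le p_i^2+(m-1)q_i^2\le\tfrac m2(p_i^2+q_i^2)<mp_j^2 .
\]
But nonnegativity of the factors gives $\|\bY\|_F^2\ge mp_j^2$, a contradiction.

\emph{The minimizer is global.} Each block $i$ now contains exactly one factor $\bb\bc^T$. The first-order conditions say that $\mathbf{0}\le\bA_i\bc\le g\bb$, with equality on the right on the support of $\bb$. So $\bA_i\bc=g\bb$, and likewise $\bA_i^T\bb=g\bc$. Applying eq.~\ref{eq:move} to a nonnegative leading pair shows that $g=p_i$. By eq.~\ref{eq:balance}, $p_1,\ldots,p_K$ are the $K$ largest singular values of $\bA$. Hence $\bB\bC$ is a best approximation of rank $K$.

\emph{Sharpness.} For $a>1$ take
\[
\bA=\begin{bmatrix}a&a&0\\0&0&1\end{bmatrix},\
\bB=\begin{bmatrix}1&1\\0&0\end{bmatrix},\
\bC=\begin{bmatrix}a&0&0\\0&a&0\end{bmatrix}.
\]
This $\bA$ is generic, with $p_1^2=2a^2$, $p_2=1$ and $q_1=q_2=0$. We have $2J=1$, while the minimum is $0$. Let $r_k^2=C_{k1}^2+C_{k2}^2$. At all nearby feasible points $B_{1k}r_k>1$, so
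\[
2J\ge1+\sum_k\big(B_{2k}^2r_k^2+B_{1k}^2C_{k3}^2-2B_{2k}C_{k3}\big)\ge1 .
\]
Thus $(\bB,\bC)$ is a spurious local minimizer for every $a>1$.
\end{IEEEproof}

For blocks of rank one, eq.~\ref{eq:balance} reads $\max_ip_i<\sqrt2\min_ip_i$. By contrast, $K$-means with more than two clusters can have spurious local minima even when the clusters are balanced and well separated \cite{Qian}.

\section{Unipartite and directed graph cases}\label{graphs}
If every $\ell_f$ equals $2$, each feature is an edge. Then $\hA$ is the edge-by-vertex incidence matrix of a stochastic block model in which loops and parallel edges are allowed. Its mean degree is $d\ge N^{1+\zeta}$, its cluster transition matrix has second eigenvalue $\lambda^2$, and $\theta^2=d\lambda^4$ is its Kesten--Stigum ratio. By theorems~\ref{thm:rec} and~\ref{thm:lower}, the standard NMF of the normalized incidence matrix recovers the communities down to the information-theoretic threshold as $K\to\infty$.

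Directing each edge from its first occurrence to its second changes neither the incidence matrix nor the lower bound, since theorem~\ref{thm:lower} reveals this order to the estimator. Theorem~\ref{thm:local} does not require symmetry either. It applies directly to the weighted adjacency matrix of a directed or undirected graph whose $K$ components satisfy its hypotheses.

\section{Related works}\label{related}
Ding et al.~\cite{Ding2} argued that symmetric NMF remains nearly orthogonal without the constraint, and Mirzal and Furukawa~\cite{Mirzal} proposed the rectangular version together with its link to ratio association. Neither work quantifies the error. The exact equivalences with variants of $K$-means \cite{Ding,Pompili} impose orthogonality. Theorem~\ref{thm:orth} rests on a quantitative form of the classical fact that a nonnegative matrix with a nonnegative inverse is monomial \cite{Berman}.

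Recovery under separability or scattering conditions \cite{Arora,Huang,Barbarino} requires $\bA$ to be close to a matrix of rank $K$. In our model the best such matrix explains a vanishing fraction of $\|\bA\|_F^2$. The statistical guarantees of Paul and Chen~\cite{Paul} and Zhuang et al.~\cite{Zhuang} are for factorizations with additional constraints. Montanari and Richard~\cite{Montanari} showed that nonnegativity lowers the spectral threshold for a single planted vector.

The threshold $4\log K/K$ appears for block models in the analysis of Lesieur et al.~\cite{Lesieur} and in the first moment bound of Banks et al.~\cite{Banks}. The union bound in theorem~\ref{thm:rec} follows the latter approach, adapted to parts of arbitrary sizes. Theorem~\ref{thm:lower} uses a standard change of measure, and theorem~\ref{thm:spec} adapts the resolvent method for low-rank perturbations \cite{Benaych} to our data. What is new is that the unconstrained objective in eq.~\ref{eq:nmf} attains this threshold.

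Computing a global minimizer is NP-hard already for $K=2$ \cite{Vandaele}. For fixed $K$, recovery below the Kesten--Stigum threshold is also conjectured to be hard in block models \cite{Decelle}, so we do not expect fast algorithms to reach the minimizer throughout the range of theorem~\ref{thm:rec}.

On local minima, Zhang~\cite{Zhang} proved that the fully observed symmetric problem has no spurious ones when the ground truth has rank one. He also showed that imbalanced separated clusters can create them, and suggested that balance may lie behind the empirical success. Theorem~\ref{thm:local} proves a sharp statement of this kind for the standard NMF at every rank.

\section{Conclusion}\label{conclusion}
Rare features do the work of an orthogonality constraint. On the sparse count data studied here, the standard NMF therefore solves the discrete ratio association problem asymptotically, reaches the information-theoretic threshold with the sharp constant as $K$ grows, and improves on the spectral threshold by an unbounded factor. On generic, balanced, separated data all of its local minimizers are correct. Two questions remain open: the threshold when there are fewer than $N^2$ features, and the structure of the local minimizers when the clusters overlap.

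\begin{thebibliography}{99}

\bibitem{Lee} D.~Lee and H.~Seung, ``Learning the parts of objects by non-negative matrix factorization,'' Nature, Vol.~401, pp.~788--791, 1999.

\bibitem{Xu} W.~Xu, X.~Liu, and Y.~Gong, ``Document clustering based on non-negative matrix factorization,'' Proc.~ACM SIGIR, pp.~267--273, 2003.

\bibitem{Kim} J.~Kim and H.~Park, ``Sparse nonnegative matrix factorization for clustering,'' CSE Technical Reports, Georgia Institute of Technology, 2008.

\bibitem{Ding} C.~Ding, T.~Li, W.~Peng, and H.~Park, ``Orthogonal nonnegative matrix t-factorizations for clustering,'' Proc.~ACM SIGKDD, pp.~126--135, 2006.

\bibitem{Pompili} F.~Pompili, N.~Gillis, P.-A.~Absil, and F.~Glineur, ``Two algorithms for orthogonal nonnegative matrix factorization with application to clustering,'' Neurocomputing, Vol.~141, 2014.

\bibitem{Mirzal} A.~Mirzal and M.~Furukawa, ``On the clustering aspect of nonnegative matrix factorization,'' arXiv preprint, May 2010.

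\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Qian} W.~Qian, Y.~Zhang, and Y.~Chen, ``Structures of spurious local minima in $k$-means,'' arXiv:2002.06694, 2020.

\bibitem{Ding2} C.~Ding, X.~He, and H.D.~Simon, ``On the equivalence of nonnegative matrix factorization and spectral clustering,'' Proc.~SIAM Data Mining Conference, pp.~606--610, 2005.

\bibitem{Berman} A.~Berman and R.J.~Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{Arora} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra, ``Computing a nonnegative matrix factorization -- provably,'' Proc.~ACM STOC, 2012.

\bibitem{Huang} K.~Huang, N.D.~Sidiropoulos, and A.~Swami, ``Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition,'' IEEE Trans.~Signal Processing, Vol.~62, 2014.

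\bibitem{Barbarino} G.~Barbarino, N.~Gillis, and S.~Saha, ``Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition,'' arXiv:2511.04291, 2025.

\bibitem{Paul} S.~Paul and Y.~Chen, ``Orthogonal symmetric non-negative matrix factorization under the stochastic block model,'' arXiv preprint, 2016.

\bibitem{Zhuang} Y.~Zhuang, X.~Chen, Y.~Yang, and R.Y.~Zhang, ``Statistically optimal $K$-means clustering via nonnegative low-rank semidefinite programming,'' Proc.~ICLR, 2024.

\bibitem{Montanari} A.~Montanari and E.~Richard, ``Non-negative principal component analysis: Message passing algorithms and sharp asymptotics,'' IEEE Trans.~Information Theory, Vol.~62, 2016.

\bibitem{Lesieur} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a, ``MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel,'' Proc.~Allerton Conference, 2015.

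\bibitem{Banks} J.~Banks, C.~Moore, J.~Neeman, and P.~Netrapalli, ``Information-theoretic thresholds for community detection in sparse networks,'' Proc.~COLT, 2016.

\bibitem{Benaych} F.~Benaych-Georges and R.R.~Nadakuditi, ``The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices,'' Advances in Mathematics, Vol.~227, 2011.

\bibitem{Vandaele} A.~Vandaele, ``Strong NP-hardness of rank-2 nonnegative matrix factorization,'' arXiv:2610.21874, 2026.

\bibitem{Decelle} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a, ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' Physical Review E, Vol.~84, 066106, 2011.

\bibitem{Zhang} R.Y.~Zhang, ``Nonnegative low-rank matrix recovery can have spurious local minima,'' arXiv:2505.03717, 2025.

\end{thebibliography}
\end{document}
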